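# Known Invariances Reduce Reinforcement Learning to Supervised Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** A known symmetry shrinks a reinforcement learning (RL) problem to its orbits. Existing regret bounds realize this gain by identifying orbits, which can be computationally intractable, or through an invariant kernel, which restricts both the function approximator and the dynamics. We show that neither is needed. Given a routine that applies a random group element, and any efficient supervised learner for a class containing the optimal $Q$-function, our algorithm attains regret $\tilde O(H^2\sqrt{MT})$ in polynomial time. Here $H$ is the horizon, $T$ the number of episodes and $M$ the number of reachable state-action orbits per step. The bound is optimal in $M$ and $T$ up to logarithms, and involves neither the order of the group nor the complexity of the class. It extends to approximate symmetries, continuous quotients and general data augmentations. We also prove a converse: with a known symmetry, efficient RL and efficient supervised learning over few orbits are equivalent. Finally, with no learner assumed, we show that every hard planted family of symmetric RL problems yields a public-key cryptosystem.

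## 1 INTRODUCTION

Reinforcement learning (RL) in large state spaces is built on supervised learning, but the ability to fit a value function does not make RL tractable. Exponentially many samples can be necessary when the optimal action-value function $Q^\star$ is linear (Weisz et al., 2021). Even with few latent states, exploration can be cryptographically harder than regression (Golowich et al., 2024).

Symmetry is among the most common forms of prior knowledge about an environment. Cioba et al. (2025) ask how a known symmetry can be used to improve regret under nonlinear function approximation, and they analyze two methods. The first is tabular $Q$-learning in which every update is copied along an orbit. The second is kernel-based optimistic value iteration (KOVI) with a group-averaged kernel.

Both methods have a restricted scope. The first must enumerate orbits, or at least recognize when two states share one. For relabelings of a graph this is graph isomorphism, and for other actions it is as hard as breaking standard cryptosystems. The second requires rewards and transition probabilities to lie in a reproducing kernel Hilbert space (RKHS). Neither covers the usual practical situation, in which one has a routine that transforms inputs at random and a regression method of unknown inner workings (Laskin et al., 2020).

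Are those two tools enough for provably efficient RL? We show that they are. To compare two state-action pairs, we generate random transformations of each, give the two samples different invented labels, and ask the learner to fit them. If the pairs share an orbit, no learner can succeed. If their optimal values differ, one choice of labels is correct and the learner must succeed. In the remaining cases the answer is arbitrary, and we show that exploration tolerates this. The learner never sees a real reward, so its sample complexity affects only the running time.

**Contributions:**

1. We reduce RL with a known invariance to improper, almost noiseless supervised learning, with regret $\tilde O(H^2\sqrt{MT})$ (Theorem 1). Only $Q^\star$ needs to be invariant and learnable. We assume no Bellman completeness, no model of the transitions and no resets. The bound also improves by $\sqrt H$ on the tabular bound of Cioba et al., which is given the orbits.
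2. We show that the learner is necessary (Theorem 2). Learning an optimal policy together with $V^\star$ also suffices, while under a standard assumption neither suffices alone (Proposition 2).
3. For planted families with arbitrary polynomial-size simulators and policies, we show that RL with a known symmetry is efficient unless the orbits yield public-key encryption (Theorem 3).

## 2 RELATED WORK

**Regret Bounds and Reductions in RL.** Oracle-efficient algorithms for block MDPs use regression on pairs of observations (Misra et al., 2020). Rohatgi and Foster (2025) show that this oracle is necessary for reward-free exploration in the episodic model. Weaker oracles suffice when the agent can reset to earlier states (Mhammedi et al., 2024; Rohatgi and Foster, 2025). The reset algorithm of Rohatgi and Foster is the closest reduction to ours. It needs regression for every function of the latent state, and it draws its training data from the environment.

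When an aggregation into $M$ classes that preserves $Q^\star$ is given, Dong et al. (2019) obtain regret $\tilde O(H^{5/2}\sqrt{MT})$. Our Proposition 1 sharpens this bound. It also covers aggregations that preserve only the optimal action and its value, in the sense of Li et al. (2006).

**Learning with Invariances.** The statistical gain from invariance has been quantified for kernel regression (Tahmasebi and Jegelka, 2023) and Bayesian optimization (Brown et al., 2024). Soleymani et al. (2025, 2026) enforce exact invariance in polynomial time for regression in Hilbert spaces. As in their later paper, we access the group through random samples. Kiani et al. (2024) prove statistical-query lower bounds for learning invariant networks.

**RL with Symmetry.** Equivariant architectures (van der Pol et al., 2020) and data augmentation are widely used. The guarantees we know of work with given equivalence classes, an explicit quotient or an invariant kernel (Asadi et al., 2019; Cioba et al., 2025; Mazouz et al., 2026). To our knowledge, ours is the first for an arbitrary group and an arbitrary learner.

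**Sources of Our Techniques.** Our test is the graph non-isomorphism protocol of Goldreich et al. (1991), with the learner as prover. It is related to classifier two-sample tests (Lopez-Paz and Oquab, 2017) and to exemplar discrimination (Dosovitskiy et al., 2014), which Fu et al. (2017) used heuristically for exploration. Our confidence index follows Catoni (2012) and Waudby-Smith and Ramdas (2024). Blocks growing at rate $1+1/H$ come from Jin et al. (2018) and Zhang et al. (2020). The $T^{2/3}$ trade-off appears in Tian et al. (2021) for Markov games. Encryption by orbits is due to Goldwasser and Micali (1984), and Berman et al. (2018) derive encryption from such protocols in general.

## 3 PRELIMINARIES AND PROBLEM FORMULATION

### 3.1 Episodic Markov Decision Processes

Consider an MDP with state space $\mathcal S$, a finite set $\mathcal A$ of $A$ actions, and horizon $H$. In episode $t\le T$, the environment picks $s_1^t$, possibly depending on the past. At step $h$ the agent plays $a_h^t$, and we write $z_h^t=(s_h^t,a_h^t)$. The agent receives $r_h^t\in[0,1]$ with mean $r_h(z_h^t)$ and moves to $s_{h+1}^t\sim P_h(\cdot\mid z_h^t)$. Let $\mathcal S_h$ be the set of states that can occur at step $h$, and let $\mathcal Z_h=\mathcal S_h\times\mathcal A$.

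The value functions $V_h^\pi,Q_h^\pi,V_h^\star,Q_h^\star$ are defined as usual. An optimal policy $\pi^\star$ is one that is optimal from every state and step. If $\pi^t$ is the policy used in episode $t$, the regret against $\pi$ is
$$\mathcal R_\pi(T)=\sum_{t=1}^T\big(V_1^\pi(s_1^t)-V_1^{\pi^t}(s_1^t)\big),$$
and $\mathcal R(T)=\mathcal R_{\pi^\star}(T)$. We fix $\delta\in(0,1)$ and put $\iota=\log(8HT^2/\delta)$.

### 3.2 Symmetric RL

**Group Actions.** Let a compact group $G$ act on states and actions. The MDP is *symmetric* if $r_h(gz)=r_h(z)$ and $P_h(gE\mid gz)=P_h(E\mid z)$. A policy is *equivariant* if $\pi_h(ga\mid gs)=\pi_h(a\mid s)$. In a symmetric MDP, backward induction shows that $Q^\star$ is invariant, as is $Q^\pi$ for every equivariant $\pi$.

**Augmentations.** The agent knows the invariance only through an *augmentation*. This is a routine that, given a pair $z$, samples from a distribution $K(z)$ on an input space $\mathcal X$. The main example is the *orbit augmentation*, where $K(z)$ is the law of $gz$ for Haar-random $g$. For a finite group given by generators, it can be sampled with $\mathrm{poly}(\log|G|)$ group operations (Babai, 1991). We ignore exponentially small sampling errors.

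### 3.3 Supervised Learning with Symmetries

Let $\mathcal F$ be a class of real functions on $\mathcal X$, and let $0<\eta\le\epsilon\le1$.

**Definition 1.** An *$(\epsilon,\eta)$-learner* for $\mathcal F$ maps a sample to a function $\hat f:\mathcal X\to[0,H]$ within a fixed time bound. Suppose the sample is drawn i.i.d. from a distribution on $\mathcal X\times[0,H]$ under which $|y-f(x)|\le\eta$ almost surely, for some $f\in\mathcal F$. Then $\mathbb E|\hat f(x)-y|\le\epsilon$ must hold with probability at least $1/2$.

The output need not be invariant or belong to $\mathcal F$, and it may be arbitrary on other distributions. A learner available for every $\epsilon$ is *efficient* if its training time, its evaluation time and $1/\eta$ are polynomial in the input size, $H$ and $1/\epsilon$.

**Definition 2.** A function $F:\mathcal Z_h\to[0,H]$ is *learnable* if some $f\in\mathcal F$ satisfies $|f(x)-F(z)|\le\eta/2$ for all $z\in\mathcal Z_h$ and $K(z)$-almost all $x$.

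Under the orbit augmentation, every invariant member of $\mathcal F$ with values in $[0,H]$ is learnable.

### 3.4 Main Technical Assumptions

Either of the following assumptions suffices.

**Assumption 1 (Value Function).** For some $\xi\ge0$, each $Q_h^\star$ is uniformly within $\xi$ of a learnable function on $\mathcal Z_h$.

**Assumption 2 (Actor and Critic).** For some optimal policy $\pi^\star$ and every $h$, the functions $(s,a)\mapsto V_h^\star(s)$ and $(s,a)\mapsto\mathbf 1[\pi_h^\star(a\mid s)>0]$ are learnable. In this case we set $\xi=0$.

Neither assumption requires the MDP itself to be symmetric. The parameter $\xi$ allows for approximate symmetry and misspecification, and the agent does not need to know it.

### 3.5 The SepQ Algorithm

For pairs $z,z'$ and labels $u,u'$, let $\mathcal D_{u,u'}$ be the equal mixture of $(x,u)$ with $x\sim K(z)$ and $(x,u')$ with $x\sim K(z')$. Write $\ell_{u,u'}(\hat f)$ for $\mathbb E|\hat f(x)-y|$ under this mixture. Let $\mathcal U$ consist of $H$ and the multiples of $\eta$ in $[0,H]$, and put $\delta'=\delta/(2HT^2A^2)$.

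> **Algorithm 1: Test$(z,z')$**
>
> 1. For all $u,u'\in\mathcal U$ with $|u-u'|\ge13\epsilon$, run the learner $\lceil\log_2(2/\delta')\rceil$ times on fresh samples from $\mathcal D_{u,u'}$.
> 2. Estimate the loss of each output on fresh samples, so that with probability $1-\delta'/2$ all estimates are accurate to $\epsilon$.
> 3. Return *split* if some estimate is at most $2\epsilon$. Otherwise return *merge*.

The test organizes the pairs seen at each step into clusters. A cluster $c$ stores a representative and a list of targets $y_1,y_2,\dots$, one for each time it was played. Let
$$\psi_\lambda(x)=x-\lambda x^2,\qquad\Lambda=\{2^{-j}/(4H):0\le j\le\lceil\log_2T\rceil\}.$$
The *index* $q(c)$ is the largest $q\in[0,H]$ such that
$$\sum_{i\in I}\psi_\lambda(q-y_i)\le\iota/\lambda\quad\text{for all }\lambda\in\Lambda\text{ and all intervals }I\text{ of the list.}\tag{1}$$
Targets are nonnegative, and $\psi_\lambda$ is increasing on $(-\infty,2H]$. The feasible set is therefore $[0,q(c)]$. The index starts at $H$, never increases, and is computed by solving quadratic equations.

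> **Algorithm 2: SepQ (separation-based $Q$-learning)**
>
> Keep a separate, initially empty collection of clusters for each step. In each episode $t$:
>
> 1. For $h=1,\dots,H$:
>    - For each action $a$ in turn, assign $(s_h^t,a)$ to the first cluster of step $h$ whose representative Test merges with it. If there is none, create a cluster with this pair as its representative.
>    - Play an action $a_h^t$ whose cluster $c_h^t$ has the largest index, and set $v_h^t=q(c_h^t)$.
> 2. Set $v_{H+1}^t=0$. For each $h$, append $y_h^t=r_h^t+v_{h+1}^t$ to the list of $c_h^t$.

## 4 THEORETICAL ANALYSIS

### 4.1 Number of Clusters

Call $z,z'$ *separable* if $\ell_{u,u'}(\hat f)\le3\epsilon$ for some possible output $\hat f$ of the learner and some labels with $|u-u'|\ge13\epsilon$. Let $M$ be an upper bound on the size of a pairwise separable subset of any $\mathcal Z_h$. The algorithm does not use $M$.

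**Lemma 1.** For $z,z'\in\mathcal Z_h$, both of the following hold with probability at least $1-\delta'$. If Test splits, then $z,z'$ are separable. If Test merges, then $|F(z)-F(z')|<14\epsilon$ for every learnable $F$.

**Lemma 2.** If $z,z'$ are separable, then $\mathrm{TV}(K(z),K(z'))>1/2$. Under the orbit augmentation, one may therefore take $M$ to be the largest number of orbits meeting any $\mathcal Z_h$. If in addition $G\le O(d)$ and all outputs of the learner are $L$-Lipschitz, then separable pairs satisfy $\min_g\|gz-z'\|\ge7\epsilon/L$.

Both lemmas are proved in Appendix A.

### 4.2 Exploration over Clusters

A cluster may contain pairs with very different rewards and transitions, so the clusters do not form an MDP. The next result needs only a Bellman subsolution that is nearly constant on them. It holds for any test and is proved in Appendix B.

**Proposition 1.** Fix $\kappa,\xi\ge0$ and functions $F_h:\mathcal Z_h\to[0,H]$. Put $W_h(s)=\max_aF_h(s,a)$ and $W_{H+1}=0$, and suppose that
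$$F_h\le r_h+P_hW_{h+1}+\xi\quad\text{on }\mathcal Z_h.\tag{2}$$
Outside an event of probability $\delta/2$, the following holds for Algorithm 2. Suppose that each step has at most $M$ clusters, and that $F_h$ varies by at most $\kappa$ over the pairs assigned to any one cluster. Then:

(a) We have
$$\sum_t\big(W_1(s_1^t)-V_1^{\pi^t}(s_1^t)\big)=O\big(H^{5/3}(M\iota^2)^{1/3}T^{2/3}+H(\kappa+\xi)T\big).$$

(b) If, moreover, some functions $U_h$ with $Q_h^\star(s,a)-\xi\le U_h(s,a)\le W_h(s)$ vary by at most $\kappa$ on each cluster, then
$$\mathcal R(T)=O\big(H^2\iota\sqrt{MT}+H(\kappa+\xi)T\big).$$

### 4.3 Regret Bounds and Discussion

**Theorem 1.** Run SepQ with any augmentation and any $(\epsilon,\eta)$-learner.

(a) Under Assumption 1 or Assumption 2, with probability at least $1-\delta$,
$$\mathcal R(T)=O\big(H^2\iota\sqrt{MT}+H(\epsilon+\xi)T\big).$$

(b) In any MDP, fix a policy $\pi$ whose functions $Q_h^\pi$ are uniformly within $\xi$ of learnable functions. With probability at least $1-\delta$,
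$$\mathcal R_\pi(T)=O\big(H^{5/3}(M\iota^2)^{1/3}T^{2/3}+H(\epsilon+\xi)T\big).$$

The constants are absolute. The running time is polynomial in $T,H,A,1/\eta,\log(1/\delta)$ and the costs of the learner and the augmentation.

The proof is in Appendix C. Taking $\epsilon=1/T$ and applying Lemma 2 gives the result stated in the abstract.

**Corollary 1.** Consider a symmetric MDP with at most $M$ reachable state-action orbits per step. Suppose that the orbit augmentation runs in polynomial time, and that every $Q_h^\star$ belongs to a class with an efficient learner. Then SepQ runs in polynomial time, and $\mathcal R(T)=O(H^2\iota\sqrt{MT})$ with probability at least $1-\delta$.

**Remarks.** The trivial group with a lookup-table learner gives tabular RL, where regret $\Omega(\sqrt{H^3MT})$ is unavoidable (Domingues et al., 2021). Corollary 1 is thus optimal up to a factor $\sqrt H\,\iota$.

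The learner alone would not suffice. In a binary tree with one rewarding leaf, $Q_h^\star$ is a conjunction and is easy to learn from labels. Finding the leaf still takes $\Omega(2^H)$ episodes.

### 4.4 Necessity of the Learner

For each size parameter $n$, let $G_n$ act on states, and trivially on actions, with a polynomial-time orbit augmentation. Let $\mathcal F_n$ be a class of invariant $[0,1]$-valued functions of the state that contains the constants. An *$m$-orbit instance* is a symmetric MDP in which each $\mathcal S_h$ meets at most $m$ orbits and each $Q_h^\star(\cdot,a)/H$ belongs to $\mathcal F_n$.

**Theorem 2.** The following are equivalent.

(i) A $\mathrm{poly}(n,m,A,H,T)$-time agent has expected regret $\tilde O(H^2\sqrt{mAT})$ on all $m$-orbit instances.

(ii) For some constant $c\ge1$, a $\mathrm{poly}(n,T)$-time agent has expected regret at most $cn^cT^{1-1/c}$ on all two-orbit instances with $H=1$ and $A=2$.

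(iii) $\mathcal F_n$ has a $\mathrm{poly}(n,m,1/\epsilon)$-time $(\epsilon,\epsilon/8)$-learner for distributions with labels in $[0,1]$ and inputs supported on $m$ orbits.

So any polynomial saving in regret on the simplest one-step problems can be upgraded to the rate of Corollary 1 at every horizon. The proof is in Appendix D.

The next result, proved in Appendix E, shows that Assumption 2 needs both of its parts.

**Proposition 2.** Assume that quadratic residuosity is hard. There are two distributions over symmetric MDPs, each with two actions, two state orbits and a polynomial-time orbit augmentation, on which every polynomial-time agent has expected regret at least $T/3$, for every polynomial $T(n)$ and all large $n$. In the first, $V^\star$ is constant. In the second, an optimal policy ignores the state.

These examples use a public-key assumption, and this is unavoidable for planted examples. A *planted family* is a randomized polynomial-time generator that, on input $1^n$, outputs:

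- randomized circuits for the initial state, rewards and transitions of a symmetric MDP;
- circuits for its orbit augmentation and for an equivariant policy $\pi$;
- for each $h$, a list of $M$ pairs representing all orbits that meet $\mathcal Z_h$.

Here $H$, $A$ and $M$ are polynomials in $n$. The agent receives only the augmentation, and then interacts with the MDP. Nothing is assumed to be learnable.

**Theorem 3.** For every planted family, at least one of the following holds.

(a) For every polynomial $T(n)$, some polynomial-time agent has $\mathbb E\,\mathcal R_\pi(T)=\tilde O(H^{5/3}M^{1/3}T^{2/3})$ for all large $n$. If $\pi$ is always optimal, the bound is $\tilde O(H^2\sqrt{MT})$.

(b) The orbits of the family yield a public-key encryption scheme that is infinitely often secure.

Infinitely often secure means that, for each polynomial-time adversary and each polynomial $p$, the adversary's advantage is below $1/p(n)$ for infinitely many $n$. The proof is in Appendix F.

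If the augmentation is withheld, one-way functions already give hard examples. One pads a bit $b$ with random bits, applies a pseudorandom permutation, and rewards the action $b$. The hidden group changes the padding and has two orbits. Revealing the invariance therefore raises the assumption needed for hardness from private-key to public-key cryptography.

## 5 EXAMPLES

**Continuous Quotients:** Adding a little noise to the augmentation makes nearby orbits inseparable for every learner. This gives the following result, proved in Appendix C.

**Corollary 2.** Let state-action pairs lie in $\mathbb R^d$, and let $G\le O(d)$ have a polynomial-time orbit augmentation. Suppose that each $Q_h^\star$ is the restriction of an invariant $L$-Lipschitz function on $\mathbb R^d$ belonging to $\mathcal F$, and that $\mathcal F$ has an efficient learner with $\eta=\epsilon/2$. Suppose also that each $\mathcal Z_h/G$ is covered by $(D/\rho)^p$ balls of radius $\rho$, for all $\rho\le D$, where $LD\ge1$. Then, in polynomial time and with probability at least $1-\delta$,
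$$\mathcal R(T)=O\Big(\iota\,H^{\frac{p+4}{p+2}}(\sqrt d\,LD)^{\frac p{p+2}}\,T^{\frac{p+1}{p+2}}\Big).$$

The exponent of $T$ depends only on the dimension of the quotient, and it is optimal already for Lipschitz contextual bandits (Rigollet and Zeevi, 2010). The algorithm never computes a distance between orbits.

**Kernel Models:** Suppose each $Q_h^\star$ is invariant and has norm at most $B$ in the RKHS of a base kernel $k\le1$. Minimize the empirical absolute loss over that ball and clip the result to $[0,H]$. This is an $(\epsilon,\epsilon/2)$-learner using $O((B+H)^2/\epsilon^2)$ samples (Bartlett and Mendelson, 2002). Theorem 1 therefore applies with no assumption on the transitions and no sum over $G$. For the RBF kernel with lengthscale $\sigma$, all outputs are $B/\sigma$-Lipschitz. The last part of Lemma 2 then gives Corollary 2 with $L=B/\sigma$, without added noise and without the factor $\sqrt d$.

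**Augmentations That Are Not Groups:** Suppose a routine redraws the background and textures of an observation, so that $K(z)$ depends only on a latent state and the action. By Lemma 2, one may take $M$ to be the number of latent state-action pairs. It is enough that augmentations of the same latent pair be within total variation $1/2$.

### 5.1 Limitations

The algorithm is polynomial-time but calls the learner many times, and we report no experiments. It enumerates the actions. Its guarantee involves no generalization across distant orbits, so it is useful when the quotient is small or low-dimensional. For smooth kernels, KOVI has a better rate in $T$ under its stronger assumptions.

A factor $\sqrt H$ separates Corollary 1 from the lower bound. We do not claim that the exponent $2/3$ in Theorem 1(b) is optimal, and Liu et al. (2026) obtain square-root regret in the related setting of uninformed Markov games. Theorem 3 requires the generator, though not the agent, to know orbit representatives.

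## 6 CONCLUSION

A known invariance and a supervised learner together suffice for efficient exploration. The invariance determines the number of episodes, and the learner determines the running time. The learner is also necessary, and for planted problems the only obstruction is public-key cryptography. It remains open to find the optimal dependence on $H$, and to determine which stronger learners permit generalization across orbits.

## A Proofs of Lemmas 1 and 2

**Proof of Lemma 1.** The test trains $O((H/\eta)^2\log(2/\delta'))$ functions. By Hoeffding's inequality, $O((H/\epsilon)^2\log(H/(\eta\delta')))$ samples per function suffice for step 2. Assume that all estimates are accurate. A split then exhibits an output with loss at most $3\epsilon$, so the pair is separable.

Now suppose some learnable $F$, with witness $f\in\mathcal F$, has $|F(z)-F(z')|\ge14\epsilon$. Choose $u,u'\in\mathcal U$ within $\eta/2$ of $F(z),F(z')$. Then $|u-u'|\ge13\epsilon$, and $|y-f(x)|\le\eta$ almost surely under $\mathcal D_{u,u'}$. Except with probability $\delta'/2$, one of the runs for these labels has loss at most $\epsilon$. Its estimate is at most $2\epsilon$, so the test splits. ∎

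**Proof of Lemma 2.** Let $\hat f,u,u'$ witness separability. Integrating $|\hat f-u|+|\hat f-u'|\ge13\epsilon$ against the measure $\min(K(z),K(z'))$ gives
$$6\epsilon\ge2\ell_{u,u'}(\hat f)\ge13\epsilon\,\big(1-\mathrm{TV}(K(z),K(z'))\big).$$
Hence the total variation exceeds $1/2$. Pairs in one orbit have the same orbit augmentation, so they are not separable.

By Jensen's inequality, $|\mathbb E_{K(z)}\hat f-\mathbb E_{K(z')}\hat f|\ge13\epsilon-6\epsilon=7\epsilon$. For any $g_0\in G$, the left side equals $|\mathbb E_g[\hat f(gg_0z)-\hat f(gz')]|$. If $\hat f$ is $L$-Lipschitz and $G\le O(d)$, this is at most $L\|g_0z-z'\|$. ∎

## B Proof of Proposition 1

Put $\alpha=\kappa+\xi$ and $R_h^t=\sum_{j\ge h}r_j^t$, and define
$$\Delta_h=\sum_t(v_h^t-R_h^t).$$

**Step 1: Concentration.** Let
$$X_h^t=(r_h+P_hW_{h+1})(z_h^t)-r_h^t-W_{h+1}(s_{h+1}^t).$$
Conditionally on everything up to the choice of $a_h^t$ and $c_h^t$, this variable has mean zero. Also $|X_h^t|\le2H$, so $|\lambda X_h^t|\le1/2$ for $\lambda\in\Lambda$.

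Since $e^{x-x^2}\le1+x$ for $x\ge-1/2$, the variable $\exp(\lambda\psi_\lambda(X_h^t))$ has conditional mean at most one. Fix $h$, $\lambda$ and an episode $t_0$. The running product of these variables over episodes $t\ge t_0$ with $c_h^t=c_h^{t_0}$ is a nonnegative supermartingale. Apply Ville's inequality and a union bound over at most $2HT^2$ triples $(h,\lambda,t_0)$. Except with probability $\delta/4$,
$$\sum_{t\in I}\psi_\lambda(X_h^t)\le\iota/\lambda\tag{3}$$
for every $\lambda\in\Lambda$ and every set $I$ of consecutive plays of a cluster.

We have $R_h^t\in[0,H]$, and its conditional mean given the history up to $a_h^t$ is at most $Q_h^\star(z_h^t)$. By the Azuma–Hoeffding inequality, except with probability $(H+1)e^{-\iota}\le\delta/4$,
$$\sum_t\big(R_h^t-Q_h^\star(z_h^t)\big)\le H\sqrt{T\iota}\ \text{ for all }h,\qquad\sum_t\big(R_1^t-V_1^{\pi^t}(s_1^t)\big)\le H\sqrt{T\iota}.\tag{4}$$
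The rest of the proof is deterministic. It assumes (3), (4) and the hypotheses on the clusters.

**Step 2: Optimism.** We claim that
$$v_h^t\ge W_h(s_h^t)-(H-h+1)\alpha\quad\text{for all }h,t.\tag{5}$$
This holds at step $H+1$. Assume that it holds at step $h+1$. Let $z$ be any pair ever assigned to a cluster $c$ of step $h$, and put $q_0=F_h(z)-(H-h+1)\alpha$.

In every episode $t$ in which $c$ is played, $F_h(z)\le F_h(z_h^t)+\kappa$. The induction hypothesis and (2) then give
$$q_0-y_h^t\le F_h(z_h^t)-\xi-r_h^t-W_{h+1}(s_{h+1}^t)\le X_h^t.$$
By (3) and the monotonicity of $\psi_\lambda$, the number $q_0\le H$ satisfies all the constraints (1). Hence $q(c)\ge q_0$ at all times. Applying this to an action that maximizes $F_h(s_h^t,\cdot)$ proves (5).

Together with (4), this gives
$$\sum_t\big(W_1(s_1^t)-V_1^{\pi^t}(s_1^t)\big)\le\Delta_1+H\alpha T+H\sqrt{T\iota}.\tag{6}$$

**Step 3: Blocks.** Fix $\theta\in(0,1]$ and $\lambda\in\Lambda$, to be chosen later. Consider a cluster played $n\ge1$ times, and let $p_1\ge\dots\ge p_n$ be its indices at those plays. Define
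$$b_1=1,\qquad b_{j+1}=\min\{b_j+\lceil\theta b_j\rceil,\,n\}.$$
Partition the plays into the blocks $[b_j,b_{j+1})$ with $b_j<n$, and the final block $\{n\}$. Put $\tilde p_i=p_{b_{j+1}}$ for $i\in[b_j,b_{j+1})$, and $\tilde p_n=0$.

The value $\tilde p_i$ is constant on each block $I$, and it satisfies (1) for that block. Therefore
$$\sum_{i\in I}(\tilde p_i-y_i)\le\beta_I:=\lambda\sum_{i\in I}(\tilde p_i-y_i)^2+\iota/\lambda.\tag{7}$$
Since $b_j\ge(1+\theta)^{j-1}$ whenever $b_j<n$, there are at most $2+2\theta^{-1}\log T\le2\iota/\theta$ blocks.

Block $j$ has length at most $1+\theta b_j$, so
$$\begin{aligned}\sum_{i\le n}(p_i-\tilde p_i)&\le p_n+\sum_j(1+\theta b_j)(p_{b_j}-p_{b_{j+1}})\\&\le H+\theta\sum_{i<n}i\,(p_i-p_{i+1})=H+\theta\sum_{i\le n}(p_i-p_n).\end{aligned}\tag{8}$$

**Step 4: Summing over clusters.** For the play at $(h,t)$, let $\tilde v_h^t$ be the corresponding $\tilde p_i$. Let $\underline v_h^t$ be the index of $c_h^t$ at its last play. Define
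$$\mathsf{Lag}=\sum_{h,t}(v_h^t-\tilde v_h^t),\qquad\mathsf{Var}=\sum_{h,t}(\tilde v_h^t-y_h^t)^2,\qquad\mathsf{Bon}=\sum_I\beta_I,$$
where the last sum runs over all blocks of all clusters. There are at most $2HM\iota/\theta$ blocks in total, so
$$\mathsf{Bon}\le\lambda\,\mathsf{Var}+\frac{2HM\iota^2}{\theta\lambda}.$$
We have $v_h^t-R_h^t=\sum_{j\ge h}(v_j^t-y_j^t)$, and all terms of $\mathsf{Lag}$ and $\mathsf{Bon}$ are nonnegative. Hence (7) gives $\Delta_h\le\mathsf{Lag}+\mathsf{Bon}$ for every $h$.

To bound $\mathsf{Var}$, note that $0\le\tilde v\le v\le H$ implies
$$(\tilde v-y)^2=y^2-\tilde v^2+2\tilde v(\tilde v-y)\le(y^2-v^2)+2H(v-\tilde v)+2\tilde v(\tilde v-y).$$
By (7), the last term sums to at most $2H\beta_I$ over a block $I$. The first term telescopes along an episode:
$$\sum_h\big((y_h^t)^2-(v_h^t)^2\big)\le\sum_h\big((y_h^t)^2-(v_{h+1}^t)^2\big)=\sum_hr_h^t(r_h^t+2v_{h+1}^t)\le3H^2.$$
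Thus $\mathsf{Var}\le3H^2T+2H(\mathsf{Lag}+\mathsf{Bon})$. Since $2H\lambda\le1/2$, we obtain $\mathsf{Bon}\le\mathsf{Lag}+E$, where
$$E=6\lambda H^2T+\frac{4HM\iota^2}{\theta\lambda}.$$
Finally, sum (8) over the at most $HM$ clusters and use $H^2M\le E$. We conclude that
$$\Delta_h\le2\,\mathsf{Lag}+E,\qquad\mathsf{Lag}\le E+\theta\sum_{h,t}(v_h^t-\underline v_h^t).\tag{9}$$

**Step 5: Part (a).** Let $\lambda_0=(M\iota^2/(HT))^{1/3}$, so that the main term of the claim is $H^2T\lambda_0$. If $\lambda_0>1/(4H)$, the claim follows from the trivial bound $HT$.

Otherwise choose $\lambda\in\Lambda\cap[\lambda_0/2,\lambda_0]$ and $\theta=\lambda$. Since $v_h^t-\underline v_h^t\le H$, (9) gives
$$\Delta_1\le3E+2\theta H^2T=O(H^2T\lambda_0).$$
Now apply (6).

**Step 6: Part (b).** Let $t'$ be the last episode in which $c_h^t$ is played. By (5) and the hypotheses on $U_h$,
$$\underline v_h^t=v_h^{t'}\ge U_h(z_h^{t'})-H\alpha\ge U_h(z_h^t)-\kappa-H\alpha\ge Q_h^\star(z_h^t)-2H\alpha.$$
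With (4), this gives
$$\sum_t(v_h^t-\underline v_h^t)\le\Delta_h+\Xi,\qquad\Xi:=H\sqrt{T\iota}+2H\alpha T.$$
Take $\theta=1/(4H)$. Then (9) yields $\mathsf{Lag}\le E+\frac14(2\,\mathsf{Lag}+E+\Xi)$, and therefore $\Delta_1\le6E+\Xi$.

Let $\lambda_0=\iota\sqrt{M/T}$. If $\lambda_0>1/(4H)$, the claim is again trivial. Otherwise a choice of $\lambda\in\Lambda\cap[\lambda_0/2,\lambda_0]$ gives $E=O(H^2\iota\sqrt{MT})$. The hypothesis on $U_1$ implies $V_1^\star\le W_1+\xi$, so (6) completes the proof. ∎

## C Proofs of Theorem 1 and Corollary 2

**Proof of Theorem 1.** Each step has at most $TA$ clusters, so at most $HT^2A^2$ tests are run. This proves the bound on the running time.

Each test uses fresh randomness. Hence, with probability at least $1-\delta/2$, all tests satisfy the conclusions of Lemma 1. On this event the representatives of each step are pairwise separable, so there are at most $M$ of them. Every learnable function varies by at most $\kappa=28\epsilon$ on each cluster.

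For (b), let $F_h$ be learnable and within $\xi$ of $Q_h^\pi$. Then $W_h\ge V_h^\pi-\xi$, and
$$F_h\le r_h+P_hV_{h+1}^\pi+\xi\le r_h+P_hW_{h+1}+2\xi.$$
Apply Proposition 1(a) with $2\xi$ in place of $\xi$.

For (a) under Assumption 1, make the same choice with $\pi=\pi^\star$. Apply Proposition 1(b) with $U_h=F_h$.

Under Assumption 2 we may assume $14\epsilon\le1$, since the bound is otherwise trivial. By Lemma 1, the indicator $\mathbf 1[\pi_h^\star(a\mid s)>0]$ is then constant on each cluster. Put
$$F_h(s,a)=V_h^\star(s)\,\mathbf 1[\pi_h^\star(a\mid s)>0],\qquad U_h(s,a)=V_h^\star(s).$$
Both functions vary by at most $\kappa$ on each cluster. Moreover $W_h=V_h^\star$ and $F_h\le Q_h^\star\le U_h$. So Proposition 1(b) applies with $\xi=0$. ∎

**Proof of Corollary 2.** Put $C=16\sqrt d\,LD$ and $\epsilon=(H^2C^p/T)^{1/(p+2)}$. We may assume $\epsilon\le1$, since the bound is otherwise trivial.

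Let $K(z)$ be the law of $gz+\zeta$, with $g$ Haar-random and $\zeta$ uniform in the ball of radius $\rho_0=\epsilon/(4L)$. Invariance and the Lipschitz property make $Q_h^\star$ learnable.

Let $\omega_d$ be the volume of the unit ball. Shifting the noise ball by $w$ changes its uniform law, in total variation, by at most
$$\frac{\|w\|\,\omega_{d-1}}{\rho_0\,\omega_d}\le\frac{\sqrt d\,\|w\|}{\rho_0}.$$
Since $K(g_0z)=K(z)$ for $g_0\in G$, coupling the group elements gives
$$\mathrm{TV}(K(z),K(z'))\le\frac{\sqrt d}{\rho_0}\min_{g_0\in G}\|g_0z-z'\|.$$
By Lemma 2, no two pairs in a quotient ball of radius $\rho_0/(4\sqrt d)$ are separable. Hence we may take $M=(C/\epsilon)^p$. Then $H^2\sqrt{MT}=H\epsilon T$, and Theorem 1(a) gives the result. ∎

## D Proof of Theorem 2

That (i) implies (ii) is immediate.

**(iii) implies (i).** Let the test split any two pairs with different actions. For pairs with the same action, run Algorithm 1 on their states, with the learner rescaled by $H$ and with accuracy $\epsilon=1/T$ after rescaling. The learner is called only on two-orbit distributions, so the proof of Lemma 1 applies.

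With probability at least $1-\delta/2$, there are at most $mA$ clusters per step, and $Q_h^\star$ varies by at most $28/T$ on each. Apply Proposition 1(b) with $F=U=Q^\star$ and $\delta=1/(2T)$.

**(ii) implies (iii).** Fix $\kappa\in(0,1)$. We first build a test that merges states in the same orbit, and splits $s_0,s_1$ whenever $|f(s_0)-f(s_1)|\ge\kappa$ for some $f\in\mathcal F_n$.

Choose $T=\mathrm{poly}(n,1/\kappa)$ with $cn^cT^{-1/c}\le\kappa/40$, and let $\gamma=\min\{\kappa/8,1/(10T)\}$. For distinct $u_0,u_1$ on a grid of mesh $\gamma$ in $[0,1]$, simulate $T$ rounds of the agent, enforcing its time bound. In each round:

- draw a fair bit $b$, and show a random element of the orbit of $s_b$;
- pay $\mathrm{Bernoulli}(u_b)$ for action 1 and $\mathrm{Bernoulli}((u_0+u_1)/2)$ for action 2.

Call the simulation a success if, in a uniformly chosen round, the agent picks the action with the larger mean.

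If $s_0,s_1$ share an orbit, the agent's action is independent of the current $b$. The success probability is then exactly $1/2$.

Suppose instead that $|f(s_0)-f(s_1)|\ge\kappa$, and take each $u_b$ within $\gamma$ of $f(s_b)$. The simulation is within total variation $T\gamma\le1/10$ of the valid instance with $Q^\star(\cdot,1)=f$ and $Q^\star(\cdot,2)=(u_0+u_1)/2$. That instance has the same best actions, and its gaps are at least $\kappa/2-2\gamma\ge\kappa/4$. By the regret bound, the agent errs there in at most a tenth of the rounds in expectation. So the simulation succeeds with probability at least $4/5$.

Repeat each simulation $O(\log(1/(\gamma\delta')))$ times, and split if some success frequency exceeds $0.65$. This gives the required test, with any desired failure probability $\delta'$.

To learn, take $\kappa=\epsilon/16$, draw $N=\lceil16m/\epsilon\rceil$ labeled examples, and set $\delta'=\epsilon/(16N)$. On input $x$, predict the label of the first example that the test merges with $x$, or $0$ if there is none. The coins of the tests are stored as part of the hypothesis.

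If the orbits have masses $\mu_1,\dots,\mu_m$, the orbit of $x$ is missing from the sample with probability
$$\sum_j\mu_j(1-\mu_j)^N\le m/N\le\epsilon/16.$$
Some test fails with probability at most $\epsilon/16$. Otherwise the error is at most $\kappa+2(\epsilon/8)=5\epsilon/16$. The expected loss is thus below $\epsilon/2$, and Markov's inequality gives (iii). ∎

## E Proof of Proposition 2

Let $N$ be a product of two random $n$-bit primes, and let the states be the residues with Jacobi symbol $+1$. The group $\mathbb Z_N^*$ acts on them by $x\mapsto g^2x$, and trivially on actions. The two state orbits are the squares and the non-squares.

The quadratic residuosity assumption says that, given $N$, no polynomial-time algorithm distinguishes a random element of one orbit from a random element of the other (Goldwasser and Micali, 1984).

In the first MDP, $H=1$ and the initial state is uniform. Action 1 pays one on squares, action 2 pays one on non-squares, and other rewards are zero. Thus $V^\star\equiv1$.

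In the second MDP, $H=n$ and $w\in\{1,2\}^H$ is uniformly random. The initial state is a random square. From a square, action $w_h$ leads to a random square. Every other transition leads to a random non-square. The only reward is one, paid for playing $w_H$ in a square at step $H$. Always playing $w_h$ is optimal and has value one.

Given $N$ and a state $x_0$, we can simulate either MDP without factoring $N$. We track a bit $b$ recording whether the state should be a non-square, and display $g^2x_0^{\,b}$ with a fresh $g$. If $x_0$ is a non-square, the simulation is exact.

If $x_0$ is a square, the displayed states are independent of $b$. The expected total reward is then $T/2$ in the first MDP. In the second, the agent finds $w$ with probability at most $T2^{-n}$, so its expected total reward is at most $T^22^{-n}$.

By the assumption, the expected total rewards for square and non-square $x_0$ differ negligibly. Both regrets therefore exceed $T/3$ for large $n$. ∎

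## F Proof of Theorem 3

We use Yao's XOR lemma in its uniform form, which holds when labeled examples can be sampled efficiently (Goldreich et al., 1995). Let $(x,b)$ be efficiently samplable, with $b$ a bit. For each polynomial $p$ there is a polynomial $k$ with the following property. If a polynomial-time algorithm predicts $b_1\oplus\dots\oplus b_k$ from independent $x_1,\dots,x_k$ with inverse-polynomial advantage for all large $n$, then a polynomial-time algorithm predicts $b$ from $x$ with error below $1/p(n)$ for all large $n$.

**The scheme.** Fix the polynomial $T$ and put $\kappa=1/T$.

To generate keys, run the generator. Choose a uniform step $h$, and two independent uniform entries $z_0,z_1$ of its list. Estimate $Q_h^\pi(z_0)$ and $Q_h^\pi(z_1)$ within $\kappa/8$ by rollouts, with failure probability $2^{-n}$.

If the estimates differ by less than $3\kappa/4$, publish a key that instructs the sender to transmit the bit in the clear. Otherwise publish $K$ together with samples $z_0'\sim K(z_0)$ and $z_1'\sim K(z_1)$. The secret key consists of the circuits, the step $h$ and the two estimates.

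The encryption of $b$ is a sample from $K(z_b')$. To decrypt, estimate $Q_h^\pi$ at the ciphertext within $\kappa/8$, and select the nearer stored estimate. Since $Q_h^\pi$ is invariant, the new estimate is within $\kappa/4$ of the correct one and at least $\kappa/2$ from the other. The decryption error is therefore exponentially small.

Take $p=20HM^2T$ and the corresponding $k$. The final scheme splits a bit into $k$ random XOR shares and encrypts them under independent keys. If this scheme is infinitely often secure for some polynomial $T$, then (b) holds. Otherwise, for each $T$, the XOR lemma gives a polynomial-time adversary that recovers a random bit under the basic scheme with error below $1/p$, for all large $n$.

**The agent.** By Markov's inequality, with probability at least $1-1/T$ over the generated instance, the adversary's conditional error is at most $1/(20HM^2)$. Fix such an instance.

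Each choice of $(h,z_0,z_1)$ with $|Q_h^\pi(z_0)-Q_h^\pi(z_1)|\ge\kappa$ is selected and published with probability at least $1/(2HM^2)$. So the adversary errs with probability at most $1/10$ on each such choice. The joint law of the public key and the ciphertext depends only on the orbits of $z_0$ and $z_1$. The same bound therefore holds for all pairs in $\mathcal Z_h$ whose values differ by at least $\kappa$.

To test two pairs, the agent repeatedly forms a public key from them, encrypts a random bit and runs the adversary. This requires only $K$. It splits if the success frequency exceeds $0.7$. The success probability is exactly $1/2$ for pairs in one orbit, and at least $9/10$ for pairs whose values differ by at least $\kappa$. Hence $O(\log(1/\delta'))$ repetitions make the test correct in both cases with probability $1-\delta'$.

When all tests are correct, each step has at most $M$ clusters, and $Q_h^\pi$ varies by at most $2/T$ on each. Apply Proposition 1 with $F=Q^\pi$, $\xi=0$ and $\delta=1/(2T)$, taking $U=Q^\star$ when $\pi$ is optimal. The failure events have total probability $O(1/T)$, so they add $O(H)$ to the expected regret. This proves (a). ∎
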